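# Limits of semidefinite programming bounds for constant-weight codes

Claude

*Autonomous unpublished manuscript*

**Abstract—** Schrijver's bound for constant-weight codes uses triples of words. We determine, in two settings, how much can be gained from larger tuples, that is, from the Lasserre hierarchy.

For $w\sim n^{3/5}$ and a suitable $d$, Schrijver's bound exceeds $A(n,d,w)$ by a factor tending to $(1+\sqrt2)/2$. This factor survives at every level $r=o(n^{1/5}/\log n)$, and it disappears when $r/n^{1/5}\to\infty$.

For fixed $w$ and any prescribed set of $h$ allowed distances, Schrijver's bound has order $n^h$, while level $r$ is at least $n^{(h+1)/2}$ divided by a polynomial in $r$. The exponent $(h+1)/2$ is attained whenever each allowed distance is more than twice the previous one, although such codes have at most $n$ words.

**Index Terms—** constant-weight codes, Delsarte bound, integrality gap, Lasserre hierarchy, semidefinite programming, Terwilliger algebra.

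## I. DESCRIPTION OF THE RESULTS

Schrijver [17] strengthened Delsarte's bound [2] on $A(n,d,w)$ by a semidefinite program on triples of code words. The standard way to go further is to use larger tuples. We prove lower bounds on the resulting programs, for tuples whose size may grow as a power of $n$, and upper bounds showing that these are essentially sharp. This section states the results. Section II treats minimum distance, and Section III treats prescribed distances.

A *word* is a $w$-subset of $[n]=\{1,\dots,n\}$. Fix a nonempty set $L\subseteq\{0,\dots,w-1\}$. A *code* is a family of $w$-sets in which $|X\cap Y|\in L$ for all distinct members $X,Y$. Since $|X\triangle Y|=2(w-|X\cap Y|)$, choosing $L$ amounts to choosing the allowed distances. For even $d$, the number $A(n,d,w)$ corresponds to
$$L=\{0,\dots,s\},\qquad s:=w-d/2 .$$
We write $(x)_k:=x(x-1)\cdots(x-k+1)$, and $M[f]:=f^{\mathsf T}Mf$ for a symmetric matrix $M$.

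### A. The three bounds

The Delsarte bound $\mathrm{Del}$ is the largest row sum of a nonnegative positive semidefinite matrix $D$, indexed by the words and invariant under permutations of $[n]$, that has unit diagonal and vanishes on pairs that are not codes.

Schrijver's bound $\mathrm{Sch}$ is program (67) of [17]. Before block-diagonalisation it reads as follows. The variable is an invariant function $y$ on sets of one, two or three words, which vanishes on sets that are not codes and satisfies
$$y(X)=1,\qquad 0\le y(X,Y,Z)\le y(X,Y),\qquad y(X,Y)+y(X,Z)\le 1+y(X,Y,Z).\tag{1}$$
For a fixed word $X$, the matrices
$$R:=\big(y(X,Y,Z)\big)_{Y,Z},\qquad R':=\big(y(Y,Z)-y(X,Y,Z)\big)_{Y,Z}\tag{2}$$
must be positive semidefinite. One maximizes $\sum_Y y(X,Y)$.

For the Lasserre hierarchy [8], take a variable $x_X$ for each word, subject to $x_X^2=x_X$ and to $x_Xx_Y=0$ if $\{X,Y\}$ is not a code. Put $x_S:=\prod_{X\in S}x_X$ and $\xi:=\sum_Xx_X$. A *solution of level $r$* is a linear functional $\Lambda$ on the polynomials of degree at most $2r$ with
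$$\Lambda(1)=1,\qquad \Lambda(x_S)\ge0\ \ (|S|\le 2r),\qquad \Lambda(g^2)\ge0\ \ (\deg g\le r).$$
Let $\mathrm{las}_r$ be the maximum of $\Lambda(\xi)$. It bounds the size of every code and is nonincreasing in $r$. Moreover,
$$\mathrm{las}_3\le\mathrm{Sch}\le\mathrm{Del},\qquad \mathrm{las}_1\le \mathrm{Del}\tag{3}$$
(cf. Laurent [9]). To see this, average $\Lambda$ over the permutations of $[n]$ and put $y(S):=\Lambda(x_S)/\Lambda(x_X)$. Then (1) and (2) follow from squares of polynomials of degree at most 3, and the objective is $\Lambda(\xi^2)/\Lambda(\xi)\ge\Lambda(\xi)$. For the Delsarte bound take $D:=(y(Y,Z))$.

We use two standard consequences of the definition. If $\Lambda$ has level $r$, then:

(4) for $|S|<r$, the functional $g\mapsto\Lambda(x_Sg)$ is a nonnegative multiple of a solution of level $r-|S|$;

(5) for $\deg p\le r-2$, the functional $g\mapsto\Lambda(p^2g)$ is a nonnegative multiple of a solution of level 1.

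### B. The gaps

First consider minimum distance. Let the parameters run through a sequence with
$$q:=\frac nw\to\infty,\qquad \frac{sn}{w^2}\to a\in(0,1),\qquad \log q=o(s).\tag{6}$$
Theorem 1, at the end of Section II, shows that
$$\mathrm{Del}\sim\mathrm{Sch}\sim\mathrm{las}_r\sim\frac q{1-a}\qquad\text{if } r=o(\sqrt q)\text{ and } r\log q=o(s),\tag{7}$$
whereas
$$A(n,d,w)\sim\mathrm{las}_r\sim\frac{2q}{1+\sqrt{1-2a}}\qquad\text{if } a<\tfrac12\text{ and } r/\sqrt q\to\infty.\tag{8}$$
The choice $w=\lfloor n^{3/5}\rfloor$, $s=\lfloor(\sqrt2-1)n^{1/5}\rfloor$ gives the statement in the abstract. In that case (7) is asymptotic to $q/(2-\sqrt2)$ and (8) to $\sqrt2\,q$.

Next fix $w$ and any $L$, and put $h:=|L|$. Theorem 2, at the end of Section III, shows that
$$\mathrm{Sch}=\Theta(n^h),\qquad \mathrm{las}_r\ge c\,\frac{n^{(h+1)/2}}{r^{\,w+(h+1)(h+3)}}\quad\text{for all }r\ge1,\tag{9}$$
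where $c>0$ depends only on $w$. Call $L$ *lacunary* if the allowed distances $d_1<\dots<d_h$ satisfy $d_{k+1}>2d_k$. For such $L$ we obtain the orders in Table I. The smallest example with $h=2$ is $w=3$, $L=\{0,2\}$.

| Delsarte bound | Schrijver's bound | any fixed level $r\ge 2h+1$ | largest code |
|:-:|:-:|:-:|:-:|
| $n^h$ | $n^h$ | $n^{(h+1)/2}$ | $n$ |

TABLE I. Orders of magnitude for fixed $w$ and lacunary $L$.

So a fixed level can lower the exponent of Schrijver's bound from $h$ to $(h+1)/2$, and never further.

The polynomial gaps need distance sets other than those defined by a minimum distance. For fixed $w$ and $d$, Rödl's theorem [14] makes the Delsarte bound asymptotically exact. Our results are asymptotic and do not change the tables in [17].

### C. Some background

Limits of the Delsarte bound for binary codes were studied by Samorodnitsky [16], and Salmon [15] recently determined its exponential rate. Programs on quadruples have improved many entries of Schrijver's tables; see Gijswijt, Mittelmann and Schrijver [4] and Polak [12]. Polak's quadruple bounds are at least $\mathrm{las}_4$, so our lower bounds apply to them. Tulsiani [18] obtained large Lasserre gaps for independent sets in graphs built from random constraint systems. We know of no earlier multiplicative gap for constant-weight codes at a growing level.

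The value in (7) is Johnson's bound [6]. The value in (8) is its classical refinement, which uses that the number of words through a coordinate is an integer (see [1], [6]). What is new is the behaviour of the hierarchy between the two.

Several ideas in Section II come from work on symmetric polynomials on the cube. Evaluation at a nonintegral weight is due to Grigoriev [5]. Lee, Prakash, de Wolf and Yuen [10] found a square-root degree threshold for approximating symmetric quadratic functions by sums of squares. They used Blekherman's decomposition, which is (11) below. Kurpisz, Potechin and Wirth [7] gave Chebyshev certificates for such functions. Repairing an almost feasible solution by mixing is also a known device; see Raghavendra and Steurer [13].

Linz [11] proved that the Lovász number has order $n^h$ for every fixed $w$ and $L$, and combined this with the Frankl–Wilson theorem [3] to obtain large gaps. His bound uses pairs of words. Section III extends the order $n^h$ to triples, and shows that it can fail for larger tuples.

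## II. MINIMUM DISTANCE

In this section $L=\{0,\dots,s\}$ and $w^2>sn$. The matrix $(|Y\cap Z|-w^2/n)$ is positive semidefinite, so its inner product with $D$ is nonnegative. This gives Johnson's bound
$$\mathrm{Del}\le J:=\frac{w-s}{w^2/n-s}.\tag{10}$$
Equality requires every coordinate to lie in the same number $m$ of code words. We first show that polynomials of low degree can hardly detect whether $m$ is an integer, provided that a small fraction of the coordinates lie in many words.

For $F:\{0,1\}^N\to\mathbb R$, let $\bar F$ be the polynomial of degree at most $N$ whose value at $j\in\{0,\dots,N\}$ is the average of $F$ over the vectors of weight $j$.

**Proposition 1:** *Let $K\ge3$, $\rho\ge1$ and $N\ge4K\rho^2$ be integers, and let $1\le m\le K$ be real. For $i=1,\dots,2\rho$ put $u_i:=Ki^2$ and $\sigma_i:=2|(m)_3|/(u_i)_3$. If $F$ is the square of a polynomial of degree at most $\rho$, then*
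$$\bar F(m)+\sum_i\sigma_i\bar F(u_i)\ge0 .$$

*Proof:* We use the following, from (28) and Proposition 4 of [17]. For each $k\le N/2$ there are $\binom Nk-\binom N{k-1}$ polynomials $\chi_{k,b}$ of degree $k$ such that, on the vectors of any weight $j$, all the $\chi_{k,b}$ are mutually orthogonal and $\chi_{k,b}$ has squared norm $\binom{N-2k}{j-k}$.

Hence the functions $|z|^i\chi_{k,b}(z)$ with $i+k\le\rho$ are linearly independent. Their number is $\sum_{k\le\rho}\binom Nk$, so they span the polynomials of degree at most $\rho$. Since $\binom{N-2k}{j-k}/\binom Nj=(j)_k(N-j)_k/(N)_{2k}$, we obtain
$$\bar F(x)=\sum_{k=0}^{\rho}(x)_k(N-x)_k\,S_k(x),\tag{11}$$
where each $S_k$ is a sum of squares and has degree at most $2(\rho-k)$.

The terms with $k\le2$ are nonnegative at $m$. The other terms add up to $(x)_3H(x)$ for a polynomial $H$ of degree less than $2\rho$. Every term is nonnegative at $u_i$, so
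$$0\le H(u_i)\le\bar F(u_i)/(u_i)_3 .$$
The Lagrange coefficients at $m$ for the nodes $u_i$ satisfy
$$\prod_{k\ne i}\frac{u_k-m}{|u_k-u_i|}\le\prod_{k\ne i}\frac{k^2}{|k^2-i^2|}=\frac{2\,((2\rho)!)^2}{(2\rho-i)!\,(2\rho+i)!}\le2 .$$
Thus $|(m)_3H(m)|\le\sum_i\sigma_i\bar F(u_i)$. ∎

Next we pass from one coordinate to a whole code.

**Proposition 2:** *Let $\pi$ be a linear functional on the functions $\{0,1\}^N\to\mathbb R$, invariant under permutations of the coordinates, with $\pi(1)=1$ and $\pi(g^2)\ge0$ for $\deg g\le2r$. Suppose that*
$$\Pr[\mathrm{Bin}(n,\pi(z_1))<w]\le\eta,\qquad \Pr[\mathrm{Bin}(n,\pi(z_1z_2))>s]\le\eta .$$
*Then*
$$\mathrm{las}_r\ge\frac{(1-\eta)N}{1+r^2(2N+2)^{2r}\eta}.\tag{12}$$

*Proof:* Apply $\pi^{\otimes n}$ to functions of an $n\times N$ matrix of zeros and ones, with one factor for each row. Regard the columns as sets $Z_1,\dots,Z_N\subseteq[n]$. On any $2r$ or fewer coordinates, $\pi$ is a probability distribution, because indicator functions are their own squares. So events that involve at most $2r$ columns have genuine probabilities.

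If $|Z_i|\ge w$, let $X_i$ consist of the $w$ smallest elements of $Z_i$. Otherwise $X_i$ is undefined. For a code $S$ and $I\subseteq[N]$ with $|I|=|S|\le 2r$, let $\mathcal E(I,S)$ be the event $\{X_i:i\in I\}=S$. Define
$$\Lambda_0(x_S):=\sum_I\Pr[\mathcal E(I,S)].$$
Then $\Lambda_0(1)=1$ and $\Lambda_0(\xi)\ge(1-\eta)N$.

For codes $S,T$ of size at most $r$, put
$$G_{S,T}:=\sum_{I,I'}\Pr[\mathcal E(I,S)\cap\mathcal E(I',T)].$$
The indicator of $\mathcal E(I,S)$ lies in the $n$th tensor power of the space of polynomials of degree at most $r$. The form defined by $\pi^{\otimes n}$ is positive semidefinite on that tensor power. Hence $G\succeq0$.

In the definition of $G_{S,T}$, keep only the outcomes with $|X_i\cap X_j|\le s$ for all $i\in I\setminus I'$ and $j\in I'\setminus I$. In these outcomes the words indexed by $I\cup I'$ are distinct and form the code $S\cup T$, so the result is exactly $\Lambda_0(x_Sx_T)$. Therefore
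$$\Delta:=G-\big(\Lambda_0(x_Sx_T)\big)_{S,T}$$
is symmetric and nonnegative, and its entries sum to at most $r^2(N+1)^{2r}\eta$. Let $\delta_S$ be its row sums. Then $\Delta\preceq\mathrm{diag}(\delta_S)$, so every $g=\sum_{|S|\le r}f(S)x_S$ satisfies
$$\Lambda_0(g^2)\ge-\sum_S\delta_Sf(S)^2 .$$

Let $\Lambda_S$ be the expectation over a uniformly random subcode of $S$. On the subsets of $S$, the top Fourier coefficient of $g$ is $\pm2^{-|S|}f(S)$. Hence $\Lambda_S(g^2)\ge4^{-r}f(S)^2$. It follows that $\Lambda_0+4^r\sum_S\delta_S\Lambda_S$ is nonnegative on squares and on monomials. Dividing it by its value at 1 gives (12). ∎

In the other direction, integrality becomes visible at levels of order $\sqrt J$.

**Proposition 3:** *If $J\ge2$ and $r\ge5$, then*
$$\mathrm{las}_r\,(2w-s\,\mathrm{las}_{r-1})\le(2+\delta)n,\qquad \delta:=\frac J{4(2r-7)^2}.\tag{13}$$

*Proof:* Put $k:=r-4$, and define the polynomial $\Phi$ of degree $k$ by
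$$\Phi(J\sin^2\theta)=\frac{\sin((2k+1)\theta)}{(2k+1)\sin\theta}.$$
Then $\Phi(0)=1$, $|\Phi|\le1$ on $[0,J]$, and $\Phi^2\le4\delta$ on $[1,2]$. The polynomial $(1-\Phi^2)/x$ is nonnegative on $[0,J]$. By the Markov–Lukács theorem it equals $xp_1^2+(J-x)p_2^2$ with $\deg p_i\le k-1$. Thus
$$(x-1)(x-2)+\delta=\big[(x-1)(x-2)\Phi^2+\delta\big]+(x)_3\big(xp_1^2+(J-x)p_2^2\big).\tag{14}$$
The expression in square brackets is nonnegative on $\mathbb R$, so it is a sum of squares.

Let $\Lambda$ be an optimal solution of level $r$. For $v\in[n]$, substitute $\mu_v:=\sum_{X\ni v}x_X$ into (14). The factor $(\mu_v)_3$ is a sum of monomials $x_S$ with $|S|=3$. For $p:=x_Sp_i(\mu_v)$, statements (3), (5) and (10) give
$$0\le\Lambda(p^2\mu_v)\le\Lambda(p^2\xi)\le J\Lambda(p^2).$$
Hence $\Lambda((\mu_v-1)(\mu_v-2))\ge-\delta$. Summing over $v$ and using (4),
$$2w\Lambda(\xi)-(2+\delta)n\le\sum_v\Lambda(\mu_v(\mu_v-1))\le s\Lambda(\xi^2)\le s\,\mathrm{las}_{r-1}\,\Lambda(\xi).\qquad∎$$

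**Theorem 1:** *Assume (6).*

*(i) If $r=o(\sqrt q)$ and $r\log q=o(s)$, then $\mathrm{Del}$, $\mathrm{Sch}$ and $\mathrm{las}_r$ are all asymptotic to $q/(1-a)$.*

*(ii) If $a<1/2$ and $r/\sqrt q\to\infty$, then $A(n,d,w)$ and $\mathrm{las}_r$ are both asymptotic to $\alpha q$, where $\alpha:=2/(1+\sqrt{1-2a})<1/(1-a)$.*

*Proof:* (i) We have $J\sim q/(1-a)$, and $r=3$ satisfies the hypotheses. So by (3) and (10) it suffices to bound $\mathrm{las}_r$ from below.

Fix $m$ with $1<m<1/(1-a)$. Then $m(m-1)<am^2$, so we can fix $\nu\in(0,m)$ with $m(m-1)<a\nu^2$. Put $N:=\lfloor\nu q\rfloor$, $\rho:=2r$ and $K:=\lfloor N/(16r^2)\rfloor$. Then $K\to\infty$. By Proposition 1,
$$\pi(F):=\frac{\bar F(m)+\sum_i\sigma_i\bar F(u_i)}{1+\sum_i\sigma_i}$$
is nonnegative on the squares required in Proposition 2. Moreover,
$$\sum_i\sigma_i\le\sum_i\sigma_iu_i\le\sum_i\sigma_i(u_i)_2=2|(m)_3|\sum_i\frac1{Ki^2-2}\to0 .$$
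Consequently
$$n\pi(z_1)\sim\frac m\nu\,w,\qquad n\pi(z_1z_2)\sim\frac{m(m-1)}{a\nu^2}\,s .$$
By Chernoff's inequality we may take $\eta=e^{-cs}$, with $c>0$ depending only on $a,m,\nu$. Now (12) gives $\mathrm{las}_r\ge(\nu-o(1))q$. As $m$ approaches $1/(1-a)$, so does $\nu$.

(ii) The number $\alpha\in(1,2)$ is the smaller root of $ax^2-2x+2$, and $1/(1-a)$ lies strictly between the two roots.

Put $\beta_j:=\mathrm{las}_j/q$. These numbers are nonincreasing in $j$ and at most $1/(1-a)+o(1)$. So some $j$ with $r/2<j\le r$ has $\beta_{j-1}-\beta_j=O(1/r)$. For this $j$, (13) gives $a\beta_j^2-2\beta_j+2\ge-o(1)$. Hence $\beta_r\le\beta_j\le\alpha+o(1)$.

For the lower bound on $A(n,d,w)$, fix $1<m<\alpha$ and $\nu\in(0,m)$ with $2(m-1)<a\nu^2$. Take an $n\times\lfloor\nu q\rfloor$ matrix with independent rows. Each row has weight 1 or 2, with mean weight $m$, and is uniform given its weight. The expected size of a column is asymptotic to $mw/\nu$, and the expected intersection of two columns to $2(m-1)s/(a\nu^2)$.

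Since $\log q=o(s)$, with probability tending to 1 all columns have size at least $w$ and all intersections have size at most $s$. Truncating the columns gives a code with $\lfloor\nu q\rfloor$ words. As $m$ approaches $\alpha$, so does $\nu$. ∎

## III. PRESCRIBED DISTANCES

Now fix $w$ and $L=\{l_0<\dots<l_{h-1}\}$, put $l_h:=w$, and let $n\ge 2w$. The letter $C$ denotes positive constants that depend only on $w$ and may change from line to line.

### A. The order of Schrijver's bound

**Proposition 4:** $\ n^h/C\le\mathrm{Sch}\le\mathrm{Del}\le w^wn^h$.

*Proof:* Let $B_j$ be the matrix with entries $\binom{|Y\cap Z|}j$, so that
$$B_j[f]=\sum_{|T|=j}\Big(\sum_{Y\supseteq T}f(Y)\Big)^2 .$$
For $j<w$, the Cauchy–Schwarz inequality gives
$$0\preceq B_j\preceq wn\,B_{j+1}.\tag{15}$$
Let $D$ be feasible for the Delsarte bound, and put $m_j:=\mathrm{tr}(DB_j)$. Then $m_j\le wn\,m_{j+1}$. If $j\notin L$, comparison of entries gives $m_j\le w\,m_{j+1}$. So the row sum $m_0/m_w$ is at most $w^wn^h$.

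For the lower bound, let $\kappa$ be a large constant, and define
$$\lambda_h:=1,\qquad\lambda_{k-1}:=\frac{\lambda_k}{\kappa\,n^{l_k-l_{k-1}-1}} .$$
Let $I_k$ be the $0,1$ matrix indicating $|Y\cap Z|=l_k$, and put $U_k:=\sum_{j>l_k}B_j$. Then
$$-2^wU_k\preceq I_k-B_{l_k}\preceq2^wU_k,\qquad \lambda_kU_k\preceq\frac{w^{w+1}}\kappa\sum_{k'>k}\lambda_{k'}B_{l_{k'}}.\tag{16}$$
The first statement is inclusion–exclusion. For the second, use (15) to compare each $B_j$ with $B_{l_{k'}}$, where $k'$ is least with $l_{k'}\ge j$.

A triple $X,Y,Z$ of words, not necessarily distinct, has *type* $(i,k)$ if two of its pairwise intersections equal $X\cap Y\cap Z$ and have size $l_i$, and the third has size $l_k$. For such a triple put
$$y(X,Y,Z):=\lambda_i\lambda_k\Big/\Big(\binom w{l_k}\binom{l_k}{l_i}\Big),$$
and put $y:=0$ on all other triples. This value depends only on the set $\{X,Y,Z\}$. Let $R$ be as in (2) and $D:=(y(Y,Z))$. We claim that
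$$0\preceq R\preceq CD.\tag{17}$$

Choose a uniformly random chain $K_0\subset\dots\subset K_h=X$ with $|K_i|=l_i$. Let $f_i$ be the restriction of a vector $f$ to the words $Y$ with $X\cap Y=K_i$. Then $R[f]$ is the expectation of
$$\sum_{T\subseteq[n]\setminus X}(-1)^{|T|}\Big(\sum_i\lambda_i\sum_{Y\supseteq T}f_i(Y)\Big)^2+\sum_{i<k}\frac{\lambda_i\lambda_k}{\binom{w-l_i}{l_k-l_i}}\,I_k[f_i].\tag{18}$$
The first sum accounts for the pairs with $Y\cap Z\subseteq X$, and the second for the other pairs.

In the first sum, the terms with $|T|=j$ have total absolute value at most $(h+1)\sum_i\lambda_i^2B_{l_i+j}[f_i]$. The term $T=\emptyset$ is nonnegative. So (18) is at least
$$\sum_i\lambda_i\Big(2^{-w}\sum_{k>i}\lambda_kB_{l_k}-2^w\sum_{k\ge i}\lambda_kU_k\Big)[f_i].$$
By (16) this is nonnegative for large $\kappa$.

Put $W:=\sum_k\lambda_k(B_{l_k}+U_k)$. The same estimates show that (18) is at most $C\sum_iW[f_i]$. Inclusion–exclusion over the subsets of $X$ gives $B_j[f_i]\le C\sum_{j'\ge j}B_{j'}[f]$, and hence $W[f_i]\le CW[f]$. Finally, $D=\sum_k\lambda_kI_k/\binom w{l_k}$ satisfies $W\preceq CD$ for large $\kappa$, by (16). This proves (17).

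Now replace $y(S)$ by $\varepsilon^{|S|-1}y(S)$, for a small constant $\varepsilon>0$. The matrix $R$ is multiplied entrywise by the positive semidefinite matrix $(\varepsilon^{|\{Y,Z\}\setminus\{X\}|})$, so it stays positive semidefinite. The new $R'$ vanishes in row and column $X$. Elsewhere it equals
$$\varepsilon(D-\varepsilon R)+\mathrm{diag}\big((1-\varepsilon)(1-\varepsilon y(X,Y))\big),$$
which is positive semidefinite by (17).

Conditions (1) hold once $\varepsilon\le2^{-w}$. Indeed, before rescaling, a triple of type $(i,k)$ has value at most $\lambda_i$, while each of its pairs has value between $2^{-w}\lambda_i$ and 1. The objective is at least $\varepsilon\lambda_0\binom{n-w}{w-l_0}\ge n^h/C$. ∎

### B. Codes on a larger ground set

We obtain solutions of level $r$ from genuine codes with far more than $n$ coordinates. It is enough that they satisfy one consequence of having only $n$ coordinates, namely a Cauchy–Schwarz inequality for counts of small subcodes.

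Let $\mathcal C$ be a random code of $w$-subsets of a finite set $\Omega$, disjoint from $[n]$. Write $\|F\|:=(\mathbb EF^2)^{1/2}$. A *local count* is a family of random variables
$$F(p)=\sum_{\mathcal A\subseteq\mathcal C}g(\mathcal A,p)\qquad(p\in\Omega),$$
where the real function $g$ has the following properties for some $\Gamma\subseteq\Omega$ with $|\Gamma|\le rw$:

- $g$ is invariant under the permutations of $\Omega$ that fix $\Gamma$ pointwise;
- $g(\mathcal A,p)=0$ unless $|\mathcal A|\le r$ and $p\in(\bigcup\mathcal A)\setminus\Gamma$.

**Proposition 5:** *Suppose that every local count satisfies*
$$\Big\|\sum_pF(p)\Big\|^2\le n\sum_p\|F(p)\|^2.\tag{19}$$
*Then $\mathrm{las}_r\ge\mathbb E|\mathcal C|\cdot(n)_w/(6rwn)^w$.*

*Proof:* Put $t:=6rwn$. A *placement* is a pair $(\mathcal A,\varphi)$, where $\mathcal A\subseteq\mathcal C$ and $\varphi:\bigcup\mathcal A\to[n]$ is injective. We regard $\varphi$ as a matching between $\Omega$ and $[n]$, with $|\varphi|$ edges and vertex set $V(\varphi)$. Define
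$$\Lambda(x_S):=\mathbb E\sum_{(\mathcal A,\varphi):\ \varphi(\mathcal A)=S}t^{-|\varphi|}.$$
Then $\Lambda(1)=1$, $\Lambda(x_S)\ge0$, and $\Lambda(\xi)$ has the stated value. It remains to show that
$$Q:=\Lambda\Big(\big(\textstyle\sum_Sf(S)x_S\big)^2\Big)\ge0$$
for every $f$ supported on codes of size at most $r$.

By definition, $Q$ is the expected sum of $f(\varphi(\mathcal A))f(\psi(\mathcal B))\,t^{-|\varphi\cup\psi|}$ over the pairs of placements $(\mathcal A,\varphi),(\mathcal B,\psi)$ for which $\varphi\cup\psi$ is a matching. For any two matchings,
$$t^{|\varphi\cap\psi|}\,\mathbf 1[\varphi\cup\psi\text{ is a matching}]=\sum_{\gamma\subseteq\varphi\cap\psi}t^{|\gamma|}\sum_{U\subseteq V(\varphi\setminus\gamma)\cap V(\psi\setminus\gamma)}(-1)^{|U|}.$$
Indeed, the inner sum vanishes unless the two vertex sets are disjoint, which forces $\gamma=\varphi\cap\psi$. Hence
$$Q=\sum_{\gamma,U}(-1)^{|U|}\,t^{|\gamma|}\,\|G_{\gamma,U}\|^2,\tag{20}$$
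where $G_{\gamma,U}$ is the sum of $t^{-|\varphi|}f(\varphi(\mathcal A))$ over the placements with $\gamma\subseteq\varphi$ and $U\subseteq V(\varphi\setminus\gamma)$. Only terms with $|\gamma|\le rw$ and $U\cap V(\gamma)=\emptyset$ can be nonzero.

Consider such a term with $U\ne\emptyset$. Choose $u\in U$, taking $u\in\Omega$ if possible. Splitting according to the edge of $\varphi$ at $u$ gives
$$G_{\gamma,U}=\sum_eG_{\gamma\cup\{e\},\,U\setminus e},$$
where $e$ ranges over the edges through $u$ that avoid $V(\gamma)$. We claim that
$$\|G_{\gamma,U}\|^2\le n\sum_e\|G_{\gamma\cup\{e\},\,U\setminus e}\|^2.\tag{21}$$
If $u\in\Omega$, there are at most $n$ such edges, and (21) is the Cauchy–Schwarz inequality. Otherwise $U\subseteq[n]$. Then the summands, indexed by the end $p\in\Omega$ of $e$, form a local count with $\Gamma=V(\gamma)\cap\Omega$. So (21) follows from (19).

Let $Q_0$ and $Q_1$ be the sums of the absolute values of the terms of (20) with $U=\emptyset$ and $U\neq\emptyset$, respectively. A pair $(\gamma',U')$ occurs on the right of (21) for at most $3|\gamma'|$ pairs $(\gamma,U)$, since these are determined by $e\in\gamma'$ and the nonempty set $U\cap e$. Therefore
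$$Q_1\le\frac{3rwn}t(Q_0+Q_1)=\tfrac12(Q_0+Q_1).$$
So $Q\ge Q_0-Q_1\ge0$. ∎

We now construct a large code satisfying (19). It consists of sunflowers arranged in a tree. A sunflower with only one word is indistinguishable from one more petal of its parent. This lets us bound a local count on the many petals by its value on a kernel one step deeper.

**Proposition 6:** *Let $b:=17rw$, and let $M$ be a positive integer with $18wr^3b^hM\le\sqrt n$. Then some random code $\mathcal C$ with $\mathbb E|\mathcal C|\ge M^{h+1}/4$ satisfies (19) for every local count.*

*Proof:* Take a rooted tree with depths $0,\dots,h-1$, in which every node of depth less than $h-1$ has $b$ children. The number $\tau$ of nodes is at most $2b^{h-1}\le b^{h-1/2}$.

Give each node $u$ of depth $i$ a *kernel* $K_u$ of size $l_i$. Except at the root, it consists of the kernel of the parent together with new points. At $u$, place $N_i:=M^{h+1-i}$ words, each consisting of $K_u$ and $w-l_i$ new *private* points. Let $\Omega$ be the set of all these points. Two distinct words meet in the kernel of the last common ancestor of their nodes, so the words form a code.

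Make the following random choices, independently for different nodes. The root is *on*, and every other node is on with probability $1/b$. Each node $u$ also receives a uniform $\theta_u\in[0,\frac12]$. Given $\theta_u$, the words at $u$ are *selected* independently with probability $\theta_u$. A node is *active* if it and all its ancestors are on. Let $\mathcal C$ consist of the selected words at active nodes. The root alone gives $\mathbb E|\mathcal C|\ge M^{h+1}/4$.

Fix a local count $F$, with its $g$ and $\Gamma$, and put $\Sigma:=(\sum_p\|F(p)\|^2)^{1/2}$. Call a point $p$ *light* if it is a private point of a word $X$ at a node $u$ of depth $i\le h-2$, and no private point of $X$ lies in $\Gamma$. We claim that then
$$\|F(p)\|\le\frac{16r^3\sqrt b}{N_{i+1}}\,\Sigma.\tag{22}$$

*Choosing a child.* For a child $v$ of $u$, let $\mathbb E_v$ average over all random choices in the subtree at $v$. These operators are commuting orthogonal projections. Each event $\mathcal A\subseteq\mathcal C$ with $|\mathcal A|\le r$ depends on at most $r$ of these subtrees. So $F(p)$ is annihilated by any product of $r+1$ distinct projections $1-\mathbb E_v$, and hence
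$$\sum_v\|F(p)-\mathbb E_vF(p)\|^2\le r\|F(p)\|^2 .$$
At least $b-rw\ge16r$ children have no point of $\Gamma$ among the new points of their subtree. One of them, $v$, satisfies $\|F(p)-\mathbb E_vF(p)\|\le\frac14\|F(p)\|$. Then
$$\|F(p)\mathbf 1[v\text{ on}]\|\le\big(\tfrac14+b^{-1/2}\big)\|F(p)\|\le\tfrac12\|F(p)\|.\tag{23}$$

*Removing $X$.* Let $\mathcal C^\circ$ be $\mathcal C$ without $X$ and without the words in the subtree at $v$. Put
$$H:=\mathbf 1[u\text{ active},\ X\text{ not selected}]\sum_{\mathcal A\subseteq\mathcal C^\circ}g(\mathcal A\cup\{X\},p).$$
If $v$ is off, then $F(p)$ is given by the same expression with "selected" in place of "not selected", because $X$ is the only word containing $p$. Since $\theta_u\le1-\theta_u$, (23) yields
$$\tfrac34\|F(p)\|^2\le\|F(p)\mathbf 1[v\text{ off}]\|^2\le\|H\|^2.\tag{24}$$

*Moving $X$ to the child.* Choose $p'\in K_v\setminus K_u$. Fix all random choices outside the subtree at $v$, with $u$ active and $X$ not selected. Condition also on the event that $v$ is on and all its children are off. This event has probability at least $1/(4b)$.

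Given $\theta_v=\theta$, the expectation of $F(p')$ is then a polynomial $P(\theta)$ of degree at most $r$, and
$$P'(0)=\sum_{X'\text{ at }v}\ \sum_{\mathcal A\subseteq\mathcal C^\circ}g(\mathcal A\cup\{X'\},p')=N_{i+1}H.$$
For the last equality, use a permutation that exchanges $X'\setminus K_u$ with $X\setminus K_u$, sends $p'$ to $p$, and fixes all other points. It fixes $\Gamma$ and every word of $\mathcal C^\circ$.

The orthonormal Legendre polynomial of degree $k$ for the uniform distribution on $[0,\frac12]$ has derivative $\pm2k(k+1)\sqrt{2k+1}$ at 0. Hence $P'(0)^2\le48r^6\,\mathbb EP(\theta)^2$. Applying Jensen's inequality and removing the conditioning, we get
$$N_{i+1}^2\|H\|^2\le192\,b\,r^6\|F(p')\|^2 .$$
Together with (24), this proves (22).

*Summing.* A node of depth $i$ has at most $wN_i$ light points, and $N_i=MN_{i+1}$. So the light points contribute at most $16wr^3\sqrt b\,\tau M\Sigma$ to $\sum_p\|F(p)\|$.

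The other points are kernel points, private points at depth $h-1$, and private points of words with a private point in $\Gamma$. Their number is at most
$$w\tau+w\tau M^2+rw^2\le3rw^2\tau M^2 .$$
By the Cauchy–Schwarz inequality they contribute at most $\sqrt{3r\tau}\,wM\Sigma$. Altogether,
$$\Big\|\sum_pF(p)\Big\|\le\sum_p\|F(p)\|\le18wr^3b^hM\,\Sigma\le\sqrt n\,\Sigma.\qquad∎$$

### C. Sharpness of the exponent

**Proposition 7:** *If $L$ is lacunary, then every code has at most $n$ words, and $\mathrm{las}_{2h+1}\le Cn^{(h+1)/2}$.*

*Proof:* By the triangle inequality, the two largest distances among any three words of a code are equal. So $|X\cap Y|\ge l_i$ is an equivalence relation on the code, for each $i$. The Gram matrix of the incidence vectors $\chi^X$ is a nonnegative combination of the matrices of these relations, and the identity has coefficient $w-l_{h-1}>0$. Hence the vectors are linearly independent, which proves the first statement.

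Call an ordered pair of distinct words *$k$-close* if their distance is at most $d_k$. Let $P_k$ be the sum of $x_Xx_Y$ over the $k$-close pairs, and put $P_0:=0$. We show by induction on $k$ that
$$\Lambda(P_k)\le Cn^{k+1}\quad\text{for every solution $\Lambda$ of level }2k+1.\tag{25}$$

Let $k\ge1$, and consider the $n\times n$ matrix of polynomials
$$\mathbf M:=\sum_{(X,Y)\ k\text{-close}}x_Xx_Y\,(\chi^X-\chi^Y)(\chi^X-\chi^Y)^{\mathsf T}.$$
The polynomial $n\,\mathrm{tr}\,\mathbf M^2-(\mathrm{tr}\,\mathbf M)^2$ is a sum of squares of quadratic polynomials. Hence
$$4\Lambda(P_k^2)\le\Lambda\big((\mathrm{tr}\,\mathbf M)^2\big)\le n\,\Lambda(\mathrm{tr}\,\mathbf M^2).\tag{26}$$

Let $(X,Y)$ and $(X',Y')$ be $k$-close pairs in a code. The inner product of $\chi^X-\chi^Y$ and $\chi^{X'}-\chi^{Y'}$ has absolute value at most $2w$. It vanishes if the four cross distances are equal, as they are when one of them exceeds $d_k$. So it can be nonzero only if some cross distance is less than $d_k$. At the cost of a factor 4, we may assume that this is the distance of $X$ and $X'$.

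Let $\delta_X$ be the sum of $x_Y$ over the $Y$ that are $k$-close to $X$. The monomials with $X=X'$ sum to $T:=\sum_Xx_X\delta_X^2$. If $X\ne X'$, then $(X,X')$ is $(k-1)$-close. Match it with the $k$-close pair $(Y,Y')$ if $Y\ne Y'$, and with $(X,Y)$ otherwise. This bounds the sum of these monomials, coefficient by coefficient, by $2P_{k-1}P_k$. Thus (26) gives
$$\Lambda(P_k^2)\le4w^2n\,\Lambda(T+2P_{k-1}P_k).\tag{27}$$

The same matching bounds $\sum_Xx_X\delta_X^3$ by $2P_k^2$. For $\lambda>0$, the polynomial $x_X\delta_X(\delta_X-\lambda)^2$ is a sum of squares of polynomials of degree at most 3. Therefore
$$\Lambda(T)\le\frac\lambda2\Lambda(P_k)+\frac1\lambda\Lambda(P_k^2).$$
Take $\lambda:=8w^2n$ and substitute into (27):
$$\Lambda(P_k)^2\le\Lambda(P_k^2)\le32w^4n^2\,\Lambda(P_k)+16w^2n\,\Lambda(P_{k-1}P_k).$$
By (4) and the induction hypothesis, $\Lambda(P_{k-1}P_k)\le Cn^k\Lambda(P_k)$. This proves (25).

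Finally, $\Lambda(\xi)^2\le\Lambda(\xi^2)=\Lambda(\xi)+\Lambda(P_h)$, which gives the second statement. ∎

**Theorem 2:** *For every $w$ there are $c,C>0$ such that the following hold for all $n\ge2w$ and all nonempty $L\subseteq\{0,\dots,w-1\}$, where $h=|L|$.*

*(i) $cn^h\le\mathrm{Sch}\le\mathrm{Del}\le Cn^h$.*

*(ii) $\mathrm{las}_r\ge c\,n^{(h+1)/2}/r^{\,w+(h+1)(h+3)}$ for every $r\ge1$.*

*(iii) If $L$ is lacunary, then $\mathrm{las}_r\le Cn^{(h+1)/2}$ for every $r\ge2h+1$, and the largest code has between $cn$ and $n$ words.*

*Proof:* Part (i) is Proposition 4. Part (iii) follows from Proposition 7, since a single sunflower gives a code with at least $\lfloor n/w\rfloor$ words.

For (ii), put $M:=\lfloor\sqrt n/(18wr^3(17rw)^h)\rfloor$. If $M\ge1$, apply Propositions 5 and 6. If $M=0$, the claimed bound is at most 1 for small $c$, so it holds trivially. ∎

As an application, let $p$ be a prime, let $w:=p^2-1$, and allow the intersection sizes not congruent to $-1$ modulo $p$. Then $h=p^2-p$. By the Frankl–Wilson theorem [3], every such code has at most $\binom n{p-1}$ words. Write $V:=\binom nw$ for the number of all words. Taking $p$ large in Theorem 2(ii), we find that for every $\varepsilon>0$ there are $w$, $L$ and $\delta>0$ such that, for large $n$, every level $r\le V^\delta$ exceeds the largest code size by a factor of at least $V^{1/2-\varepsilon}$.

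## REFERENCES

[1] E. Agrell, A. Vardy, and K. Zeger, "Upper bounds for constant-weight codes," *IEEE Trans. Inform. Theory*, vol. 46, 2000.

[2] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.

[3] P. Frankl and R. M. Wilson, "Intersection theorems with geometric consequences," *Combinatorica*, vol. 1, 1981.

[4] D. C. Gijswijt, H. D. Mittelmann, and A. Schrijver, "Semidefinite code bounds based on quadruple distances," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[5] D. Grigoriev, "Complexity of Positivstellensatz proofs for the knapsack," *Comput. Complexity*, vol. 10, 2001.

[6] S. M. Johnson, "A new upper bound for error-correcting codes," *IRE Trans. Inform. Theory*, vol. 8, 1962.

[7] A. Kurpisz, A. Potechin, and E. S. Wirth, "SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization," in *Proc. ICALP*, 2021.

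[8] J. B. Lasserre, "An explicit equivalent positive semidefinite program for nonlinear 0-1 programs," *SIAM J. Optim.*, vol. 12, 2002.

[9] M. Laurent, "Strengthened semidefinite programming bounds for codes," *Math. Program.*, vol. 109, 2007.

[10] T. Lee, A. Prakash, R. de Wolf, and H. Yuen, "On the sum-of-squares degree of symmetric quadratic functions," in *Proc. CCC*, 2016.

[11] W. Linz, "L-systems and the Lovász number," *Combinatorica*, vol. 45, 2025.

[12] S. C. Polak, "Semidefinite programming bounds for constant-weight codes," *IEEE Trans. Inform. Theory*, vol. 65, 2019.

[13] P. Raghavendra and D. Steurer, "Integrality gaps for strong SDP relaxations of Unique Games," in *Proc. FOCS*, 2009.

[14] V. Rödl, "On a packing and covering problem," *European J. Combin.*, vol. 6, 1985.

[15] A. Salmon, "The rate of the Delsarte bound for binary codes and spheres," arXiv:2610.21263, 2026.

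[16] A. Samorodnitsky, "On the optimum of Delsarte's linear program," *J. Combin. Theory Ser. A*, vol. 96, 2001.

[17] A. Schrijver, "New code upper bounds from the Terwilliger algebra and semidefinite programming," *IEEE Trans. Inform. Theory*, vol. 51, pp. 2859–2866, 2005.

[18] M. Tulsiani, "CSP gaps and reductions in the Lasserre hierarchy," in *Proc. STOC*, 2009.
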